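# DOMINATING POLYTOPES FOR REGRESSION AND LOCATION WITH VECTOR OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In scalar regression the convex hull of the exact fits to minimal subsamples is a dominating set. In planar location with any norm the same holds for the convex hull of the users. We ask for which regression models with $q$-dimensional responses this hull is dominating for all data. The models are linear in the predictors and have $kq$ parameters, which $k$ suitable observations determine. The loss is a convex function of the residual, minimized only at zero.

For $q\ge 3$ the answer is complete. The loss must be an increasing function of a Euclidean norm. The model must be real, complex or quaternionic, or a real model with one Hurwitz–Radon predictor, or a real model with one Hurwitz–Radon constraint. These conditions are also sufficient.

For $q=2$ the only further candidate is ordinary two-response regression with an arbitrary norm. We prove that it has the property for $k\le 5$, which extends the theorem of Wendell and Hurter ($k=1$). Non-Euclidean planar norms with $k\ge6$ are left open.

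**Keywords:** Dominating set, Elemental fit, Regression, Location, Hurwitz–Radon matrices.

## 1 Introduction

Let $A_1,\dots,A_m$ be real $q\times n$ matrices with $n=kq$, and let $b_1,\dots,b_m\in\mathbb R^q$. Let $\rho:\mathbb R^q\to\mathbb R$ be a *loss*, that is, a convex function whose only minimizer is the origin. For a componentwise nondecreasing function $\Phi$ we study the problem

$$\min_{x\in\mathbb R^n}\ \Phi\big(\rho(A_1x-b_1),\dots,\rho(A_mx-b_m)\big).\qquad (P_\Phi)$$

For $q=1$ this is linear regression. For $k=1$, with every $A_i$ the identity, it is single-facility location. Other instances are regression with several responses, the fitting of planar similarity transformations, and the location of a facility moving along a polynomial trajectory.

As in Carrizosa and Frenk [1], a set $K$ is *dominating* if for every $x$ there is $y\in K$ with $\rho(A_iy-b_i)\le\rho(A_ix-b_i)$ for all $i$. Whatever $\Phi$ is, the search for a solution can be confined to such a set. An *elemental fit* is a point which is determined by fitting $k$ observations exactly. Every dominating set contains the elemental fits. Hence their convex hull, when it is dominating, is the smallest convex dominating set.

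It is shown in [1], by one method based on Helly's theorem, that this hull is dominating in two situations. One is the fitting of a line to scalar data. The other is planar location with any norm, where the result is due to Wendell and Hurter [2]. For $q=1$ and all $k$ the statement goes back to a formula of Jacobi [3] and to Ben-Tal and Teboulle [4]. For $k=1$ and $q\ge3$ it singles out the Euclidean norms among all norms [5, 6]. Even least squares estimates may leave the hull when the observations carry different matrix weights [7]. Recent work on small subsamples, also with vector responses [8, 9], asks instead how well a single weighted subsample can reproduce the full fit.

Our purpose is to find the exact scope of this localization principle. Section 2 gives a necessary and sufficient condition for one fixed design under least squares. Section 3 classifies the least squares models, linear in the predictors, in which the condition always holds. Section 4 treats arbitrary planar norms for $k\le5$. Section 5 combines these results for general losses. The outcome, Theorem 5.1, decides every case with $q\ge2$, except for non-Euclidean planar norms with $k\ge6$.

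Some of the algebra has precedents. Jacobi's formula extends at once to several responses and to complex data. Pendavingh and van Zwam [10] proved a quaternionic Cauchy–Binet formula, and condition (b) of Theorem 2.1 is a representation over a skew partial field in their sense. Netzer and Thom [11] used Clifford algebras to write powers of quadratic polynomials as determinants. To my knowledge, the criterion, the classification and the planar theorem for $k\ge2$ are new.

A square matrix is *scalar* if it is a real multiple of the identity, and it is then identified with that number. A *similarity* is a square matrix $u$ with $u^Tu$ scalar; it is either zero or invertible. We write $\lambda^B=\prod_{i\in B}\lambda_i$.

## 2 Dominance for least squares

We begin by naming the property under study.

**DEFINITION 2.1** *A* block *is a real $q\times kq$ matrix. A* basis *is a family $B$ of $k$ blocks which, stacked, form an invertible matrix $A_B$. A* design *is a finite family of blocks, repetitions allowed, that contains a basis. For data $b=(b_i)$ put $x_B=A_B^{-1}b_B$ and $K=\mathrm{conv}\{x_B: B \text{ a basis}\}$. The design has the* hull property *for $\rho$ if $K$ is dominating for every $b$.*

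Two known facts will be used repeatedly.

**LEMMA 2.1** (i) ([1, Theorem 2.4]) *Let $f_1,\dots,f_m$ be finite convex functions. A compact convex set which contains a minimizer of $\sum\lambda_if_i$ for every $\lambda>0$ is dominating for these functions.*

(ii) ([3, 4]) *For $q=1$ and $\lambda>0$, the minimizer of $\sum\lambda_i(A_ix-b_i)^2$ is the average of the $x_B$ with weights proportional to $\lambda^B(\det A_B)^2$.*

In this section and the next, $\rho$ is the Euclidean norm $|\cdot|$. For $\lambda>0$ let

$$M(\lambda)=\sum_i\lambda_iA_i^TA_i,\qquad x(\lambda)=M(\lambda)^{-1}\sum_i\lambda_iA_i^Tb_i .$$

The weighted least squares estimates $x(\lambda)$ form a bounded set, by (ii) applied to the $mq$ scalar rows. Being unique minimizers, they lie in every dominating set. By (i), their closed convex hull $K^*$ is therefore the smallest closed convex dominating set.

**THEOREM 2.1** *For any design the following are equivalent.*

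(a) *The design has the hull property for the Euclidean norm.*

(b) *Whenever $B$ is a basis and $A_i=\sum_{j\in B}u_jA_j$, all the $q\times q$ matrices $u_j$ are similarities.*

(c) *The matrix $L_j=A_jM(\lambda)^{-1}A_j^T$ is scalar for all $j$ and all $\lambda>0$.*

(d) *$\det M(\lambda)$ is the $q$-th power of a real polynomial in $\lambda$.*

(e) *With $p(\lambda)=\sum_B\lambda^B|\det A_B|^{2/q}$, summed over the bases, one has for all $b$ and $\lambda>0$*

$$\det M(\lambda)=p(\lambda)^q,\qquad x(\lambda)=\frac1{p(\lambda)}\sum_B\lambda^B|\det A_B|^{2/q}\,x_B .\qquad(1)$$

PROOF. Given a basis $B$, we use the vectors $x_l=A_lx$, $l\in B$, as coordinates of $x$.

(a)⇒(b). Fix $j\in B$ and $i\notin B$. Take $b_j=e$ and all other data zero. An elemental fit either has $x_j=e$ or vanishes, so $x_j\in[0,e]$ throughout $K$.

Consider the point with $x_j=(1+u_j^Tu_j)^{-1}e$ and all other coordinates zero. Among the points with $x_l=0$ for $l\ne j$, it is the only minimizer of $|x_j-e|^2+|u_jx_j|^2$. No other point dominates it, so it belongs to $K$. Thus every $e\neq0$ is an eigenvector of $u_j^Tu_j$, and this matrix is scalar.

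(b)⇒(c). We use induction on $m$. For $k=1$ all blocks are similarities in the coordinates of a basis, and the claim is clear.

Let $k\ge2$ and $A_j\ne0$. By (b), a block can be exchanged for any basis element on which it has a nonzero coefficient. So there is a basis $B$ containing $j$. Choose $i\in B\setminus\{j\}$, and let

$$\begin{pmatrix}\alpha&\beta\\ \beta^T&\delta\end{pmatrix}$$

be the Schur complement of $M(\lambda)$ onto the coordinates $(x_j,x_i)$. Then $L_j^{-1}=\alpha-\beta\delta^{-1}\beta^T$. Moreover $\delta=\delta_0+\lambda_i$, where $\alpha,\beta,\delta_0$ do not depend on $\lambda_i$.

The blocks other than $A_i$, restricted to $\ker A_i$, form a smaller design. Its bases are the sets $B'$ for which $B'\cup\{i\}$ is a basis, so it satisfies (b). Its matrix $L_j$ equals $\alpha^{-1}$, and hence $\alpha$ is scalar. By symmetry, so is $\delta$. It remains to show that $\beta\beta^T$ is scalar.

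If no block other than $A_i$ involves $x_i$, then $\beta=0$. Otherwise some basis avoids $i$, and deleting $A_i$ leaves a design which satisfies (b). The induction hypothesis shows that $\alpha-\beta\beta^T/\delta_0$ is scalar, and so is $\beta\beta^T$.

(c)⇒(e). Define $p=(\det M)^{1/q}$. Replacing $\lambda_j$ by $\lambda_j+s$ multiplies $p$ by $1+sL_j$ and turns $x=x(\lambda)$ into

$$x+\frac{s}{1+sL_j}\,M^{-1}A_j^T(b_j-A_jx).$$

So $p$ and $px$ are affine in each $\lambda_j$. They are also homogeneous of degree $k$, hence linear combinations of the monomials $\lambda^B$ with $|B|=k$.

To find the coefficients, let $\lambda$ tend to the indicator vector of $B$. If $B$ is a basis, then $p\to|\det A_B|^{2/q}$ and $x\to x_B$. If not, then $p\to0$ while $x$ stays bounded. This gives (1).

(e)⇒(a) follows from Lemma 2.1(i), and (e)⇒(d) is trivial.

(d)⇒(c). The degree of $\det M$ in $\lambda_j$ is at most $q$, so its $q$-th root is affine in $\lambda_j$. Therefore $\det(1+sL_j)=(1+sc)^q$ for some real $c$. Since $L_j$ is symmetric, $L_j=c$. □

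REMARK 2.1 Formula (1) says that a suitably drawn elemental fit is an unbiased estimate of the least squares fit. For $q=1$ this is volume sampling [12]. When (b) fails, there are data and weights for which no distribution on the bases is unbiased.

## 3 A classification of linear models

We now let the predictors vary.

**DEFINITION 3.1** *A* model *is a linear space $\mathcal A$ of blocks which contains a basis. It has the hull property if every design taken from $\mathcal A$ has it.*

Write a block as $(u_1,\dots,u_k)$ with square entries, so that it predicts the response $u_1x_1+\dots+u_kx_k$. The *ordinary model* consists of the blocks with scalar entries.

**DEFINITION 3.2** *A* Hurwitz–Radon space *is a linear space $U$ of skew-symmetric $q\times q$ similarities.*

On $\mathbb R+U$ there is an inner product satisfying

$$c^Td+d^Tc=cd^T+dc^T=2\langle c,d\rangle.\qquad(2)$$

In particular, orthogonal elements of $U$ anticommute. If $q$ is an odd multiple of $2^{4a+r}$ with $0\le r\le3$, the largest possible dimension of $U$ is $8a+2^r-1$ [13, 14].

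With $U$ a Hurwitz–Radon space, we distinguish three types of model.

- **Type I.** $\mathcal A\subset\mathbb K^k$, where $\mathbb K=\mathbb R+U$ is closed under multiplication. Thus $\mathbb K$ is a copy of the real numbers, the complex numbers or the quaternions.
- **Type II.** $\mathcal A=\{(s_1+v,s_2,\dots,s_k): s\in\mathbb R^k,\ v\in U\}$. One predictor takes its values in $\mathbb R+U$ and the others are real.
- **Type III.** $\mathcal A=\{(s_1+s_0v_1,\dots,s_k+s_0v_k): s\in\mathbb R^{k+1}\}$, for fixed $v_1,\dots,v_k\in U$. This is the ordinary model in $x_0,\dots,x_k$ under the constraint $x_0=\sum v_jx_j$.

It turns out that in no other model is $K^*$ always a polytope.

**THEOREM 3.1** *For a model $\mathcal A$ and the Euclidean norm the following are equivalent.*

(a) *$\mathcal A$ has the hull property.*

(b) *$K^*$ is a polytope for every design from $\mathcal A$ and all data.*

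(c) *After a linear change of the parameter $x$, the model is of type I, II or III.*

PROOF. (a)⇒(b) holds because (a) means that $K^*=K$.

(b)⇒(a). Choose any basis in $\mathcal A$, and take coordinates in which it consists of the unit blocks $E_1,\dots,E_k$. By Theorem 2.1 we must show that the entries of every $A=(u_1,\dots,u_k)\in\mathcal A$ are similarities. Adding $s\sum E_j$ to $A$ and letting $s\to0$, we may assume that they are invertible.

Consider the design $A,E_1,\dots,E_k$ with data $b_0,b_1,\dots,b_k$. Put $z_0=b_0-Ax$ and $z_j=u_j(x_j-b_j)$. These vectors determine $x$, and their sum is a constant $e$. If $e=0$, all fits coincide, so let $e\ne0$.

With $G_0=1$ and $G_j=u_ju_j^T$, the least squares estimate with weights $1/w_j$ is

$$z_j(w)=w_jG_j\nu,\qquad \nu=\Big(\sum_j w_jG_j\Big)^{-1}e\neq0 .$$

This map is smooth on the closed unit simplex, and $K^*$ is the convex hull of its image. The corners of the simplex give the elemental fits.

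Suppose that the derivative of $z$ vanishes in a direction $\dot w$ tangent to the smallest face containing $w$. Then $\dot w_j\nu+w_j\dot\nu=0$ for all $j$. So $\dot w$ is proportional to $w$, and hence zero. Therefore, unless $w$ is a corner, a curve in $K^*$ passes through $z(w)$ with nonzero velocity. This cannot happen at a vertex of a polytope. Thus $K^*=K$ for all data, and Theorem 2.1 shows that the $u_j$ are similarities.

(a)⇒(c). Keep the above coordinates. For every entry $u$ of a block in $\mathcal A$, both $u$ and $u+1$ are similarities, so $u+u^T$ is scalar. Consequently $\mathcal A=\mathbb R^k\oplus\mathcal N$, where the entries of the elements of $\mathcal N$ are skew similarities.

Let $U$ be the span of all these entries. By polarization, $v_jv_j'+v_j'v_j$ is scalar for $v,v'\in\mathcal N$. For $k=1$ the model is thus of type II, so let $k\geq2$.

Take $v,v'\in\mathcal N$ and a real $\sigma\ne0$. The blocks $\sigma E_1+v,E_2,\dots,E_k$ form a basis. In this basis the coefficient of $E_2$ in $v'$ is

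$$z=v_2'-v_1'(\sigma+v_1)^{-1}v_2,$$

and its coefficient in $v'+E_2$ is $z+1$. Both are similarities, so $z+z^T$ is scalar. Since $(\sigma+v_1)^{-1}$ is a positive multiple of $\sigma-v_1$, the matrix

$$\sigma(v_1'v_2+v_2v_1')-(v_1'v_1v_2-v_2v_1v_1')\qquad(3)$$

is scalar for all $\sigma\neq0$. Hence both expressions in parentheses are scalar. The first one, taken for all pairs of positions, shows that $U$ is a Hurwitz–Radon space.

For the second, put $[a,b,c]=abc-cba$. This trilinear map on $U$ is alternating, and $[e_1,e_2,e_3]=2e_1e_2e_3$ for orthonormal arguments. Regard $v\in\mathcal N$ as the linear map $s\mapsto v(s)=\sum s_jv_j$ from $\mathbb R^k$ to $U$. Replacing $x_1,\dots,x_k$ by independent real combinations of them preserves our normalization. So (3) shows that

$$[v'(s),v(s),v(t)]\ \text{ is scalar for all } v,v'\in\mathcal N,\ s,t\in\mathbb R^k.\qquad(4)$$

If $\dim U\le2$, then $U$ generates the real, complex or quaternion numbers, and $\mathcal A$ is of type I.

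Suppose next that some bracket in (4) has independent arguments. Then $e_1e_2e_3=\pm1$ for an orthonormal basis of their span. An element of $U$ orthogonal to $e_1,e_2,e_3$ anticommutes with this product, so it is zero. Thus $U$ is spanned by $e_1,e_2,e_1e_2$, and $\mathcal A$ is again of type I.

In the remaining case $\dim U\ge3$, and $v'(s),v(s),v(t)$ are always dependent. There are two possibilities.

*Every $v\in\mathcal N$ has rank at most one.* Two maps of rank one with different images and different kernels have a sum of rank two. The images are not all equal, so all nonzero $v$ have the same kernel. After a real change of coordinates only their first entries are nonzero, and $\mathcal A$ is of type II.

*Some $v\in\mathcal N$ has rank at least two.* Let $v'\in\mathcal N$ and $v(s)\neq0$. Then $v'(s)$ lies in every plane in the image of $v$ that contains $v(s)$. Such $s$ are dense, so the image of $v$ is all of $U$. As $\dim U\ge3$, these planes meet in a line, and $v'(s)=c(s)v(s)$ with $c(s)$ real. If $v(s)$ and $v(t)$ are independent, then $c(s)=c(s+t)=c(t)$. So $c$ is constant, $\mathcal N=\mathbb Rv$, and $\mathcal A$ is of type III.

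(c)⇒(a). We verify (c) or (d) of Theorem 2.1.

In type I the matrix $M^{-1}$ is a polynomial in $M$, so its entries are in $\mathbb K$. Then $L_j$ is a symmetric element of $\mathbb K$, hence scalar.

In type II the first diagonal entry of $M$ is a scalar $\alpha$. The rest of the first column consists of elements $c_2,\dots,c_k$ of $\mathbb R+U$, and the complementary principal block is $Y\otimes1$ with $Y$ real and positive definite. All of these depend linearly on $\lambda$. Taking the Schur complement and using (2) gives

$$\det M=\Big(\alpha\det Y-\sum_{j,l}(\mathrm{adj}\,Y)_{jl}\langle c_j,c_l\rangle\Big)^q .$$

In type III put $c_0=1$ and $c_j=-v_j$. Then $M$ is the restriction of a quadratic form $Y\otimes1$ in $(x_0,\dots,x_k)$ to the subspace $\sum c_jx_j=0$, where $Y$ is linear in $\lambda$. Replace the variable $x_0$ by $\sum c_jx_j$, a substitution of determinant one. For invertible $Y$ the identity for complementary minors and (2) give

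$$\det M=(\det Y)^q\det\Big(\sum_{j,l}(Y^{-1})_{jl}c_jc_l^T\Big)=\Big(\sum_{j,l}(\mathrm{adj}\,Y)_{jl}\langle c_j,c_l\rangle\Big)^q .$$

By continuity the outer equality holds for every symmetric $Y$. □

EXAMPLE 3.1 Left multiplications by imaginary octonions form a Hurwitz–Radon space with $q=8$ and $\dim U=7$. So the regression $y=tx_1+x_2$ with an octonion predictor $t$ has the hull property, and it keeps it when real predictors are added. The regression $y=t_1x_1+t_2x_2$ with two octonion predictors does not have it, because $v=(e_1,e_2)$ and $v'=(e_3,0)$ violate (4). □

## 4 A localization result in the plane

Consider now the ordinary model with $q=2$. We are given nonzero vectors $a_1,\dots,a_m$ spanning $\mathbb R^k$ and points $b_i\in\mathbb R^2$. The unknown is a linear map $X:\mathbb R^k\to\mathbb R^2$. The errors are $\gamma(r_i)$, where $r_i=Xa_i-b_i$ and $\gamma$ is any norm.

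For example, let $a_i=(1,t_i,\dots,t_i^{k-1})$. Then $X$ is the trajectory of a facility that serves $b_i$ at time $t_i$, and the elemental fits $X_B$ are the trajectories through $k$ users.

Formula (1) is not available here. Instead we collect the solutions for all norms into one compact set and examine its extreme points. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$.

**DEFINITION 4.1** *Let $(r_i)$ and $(\mu_i)$ be finite families of nonzero vectors in $\mathbb R^2$, with $\mu_i=|\mu_i|e(\varphi_i)$. We say that $(r_i)$* follows *$(\mu_i)$ if $r_i=|r_i|e(g(\varphi_i))$ for some nondecreasing $g:\mathbb R\to\mathbb R$ with $g(\varphi+\pi)=g(\varphi)+\pi$.*

Only the values of $g$ at the angles $\varphi_i+\pi\mathbb Z$ matter. The relation therefore depends only on the *pattern* of each family. By this we mean the cyclic order, with ties, of the labelled directions $\pm r_i$, respectively $\pm\mu_i$.

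**DEFINITION 4.2** *The map $X$ is* balanced *if there are $\mu_1,\dots,\mu_m\in\mathbb R^2$ such that*

(B1) $\sum_i\mu_ia_i^T=0$;

(B2) *$(r_i)$ follows $(\mu_i)$ on the set of indices where both vectors are nonzero;*

(B3) *the $a_i$ for which $r_i=0$ or $\mu_i\ne0$ span $\mathbb R^k$.*

Let $S$ be the set of balanced maps, and put

$$K'=\{X:\ \zeta^TX\in\zeta^TK\ \text{ for all }\zeta\in\mathbb R^2\}.$$

This is a compact convex set containing $K$.

**LEMMA 4.1** *The set $S$ is compact and contained in $K'$. Every compact convex set containing $S$ is dominating for every norm $\gamma$.*

PROOF. Take a convergent sequence in $S$. Pass to a subsequence along which the set of zero residuals, the support of $\mu$ and the pattern of $\mu$ are constant. One $\mu$ then serves for all terms. Along a further subsequence the values $g(\varphi_i)$, normalized modulo $2\pi$, converge. The limit satisfies (B1)–(B3) with the same $\mu$, so $S$ is closed.

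Let $X\in S$ and $\zeta\ne0$. Put $s_i=\langle\zeta,r_i\rangle$, and let

$$Z=\{i:s_i=0\},\qquad J=\{i:s_i\ne0,\ \mu_i\ne0\}.$$

Modulo $2\pi$, the angles $\varphi$ with $\langle\zeta,e(g(\varphi))\rangle>0$ form an interval containing no two points at distance $\pi$. Hence there is $\eta\in\mathbb R^2$ with $w_i:=\langle\eta,\mu_i\rangle/s_i>0$ for all $i\in J$.

By (B1), $\sum_Jw_is_ia_i$ lies in the span of the $a_i$, $i\in Z$. So for the scalar data $\langle\zeta,b_i\rangle$, the fit $\zeta^TX$ minimizes the $w$-weighted sum of squares over $J$, subject to exact fit on $Z$. By (B3) it is the only minimizer. It is thus the limit of least squares estimates whose weights on $Z$ tend to infinity. Lemma 2.1(ii) gives $\zeta^TX\in\zeta^TK$, and so $S\subset K'$.

For the last assertion, first let $\gamma$ be smooth and strictly convex. The gradient of $\gamma^2$ induces an odd, orientation-preserving homeomorphism of the circle of directions. Therefore the minimizer of $\sum\lambda_i\gamma(r_i)^2$ is balanced, with $\mu_i=\lambda_i\nabla\gamma^2(r_i)$, and Lemma 2.1(i) applies. Every norm is a limit of such norms, and domination by a compact set passes to the limit. □

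We can now prove the localization result.

**THEOREM 4.1** *Let $\gamma$ be any norm on $\mathbb R^2$.*

(i) *For every $k$ the set $K'$ is dominating. Each $X\in K'$ satisfies $Xa\in\mathrm{conv}\{X_Ba\}$ for all $a\in\mathbb R^k$.*

(ii) *If $\min(k,m-k)\le5$, then the convex hull $K$ of the elemental fits is dominating.*

PROOF. Part (i) follows from Lemma 4.1 and separation in the plane. For (ii) we prove $S\subset K$ by induction on $k$.

*Step 1: a reduction.* Let $X\in S$, and let $F$ be a subspace spanned by some of the $a_i$, with $0\ne F\ne\mathbb R^k$. We claim that $X\in K$ if $X|_F$ is balanced for the observations with $a_i\in F$.

The other observations define a problem on $\mathbb R^k/F$ with data $-r_i$. In that problem the zero map is balanced, with the same $\mu$ as $X$. Both smaller problems have a smaller $k$ and no larger $m-k$, so the induction hypothesis applies to them. In particular $X|_F=\sum\pi_CX_C$, a convex combination over the bases $C$ of $F$.

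For a basis $D$ of $\mathbb R^k/F$ and a linear map $Y$ on $F$, let $T_D(Y)$ be the extension of $Y$ that fits $D$ exactly. The hypothesis for the quotient gives a convex combination $X=\sum\pi'_DT_D(X|_F)$. Since $T_D$ is affine and $T_D(X_C)=X_{C\cup D}$, we obtain

$$X=\sum_{C,D}\pi_C\pi'_DX_{C\cup D}\in K.$$

*Step 2: a minimal certificate.* Suppose that $S\not\subset K$. As $S$ is compact, some extreme point $X$ of $\mathrm{conv}\,S$ lies in $S\setminus K$.

No residual $r_i$ of $X$ is zero. Otherwise $X$ would be elemental if $k=1$, and Step 1 would apply with $F=\mathbb Ra_i$ if $k>1$.

Call $\mu\ne0$ *admissible* if it satisfies (B1) and (B2) for $X$. Choose an admissible $\mu$ whose support $J$ has the least possible size $N$. By Step 1, the $a_i$ with $i\in J$ span $\mathbb R^k$. The matrices $\mu_ia_i^T$ lie in a space of dimension $2k$, so $N\le2k+1$ by Carathéodory's theorem.

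*Step 3: $N\le2k$.* Assume $N=2k+1$. For $0\le t\le1$ and $i\in J$ put

$$\mu_i(t)=e\big((1-t)\varphi_i+t\,g(\varphi_i)\big).$$

The family $(r_i)$ follows $(\mu_i(t))$, because $g(\varphi)>g(\varphi')$ implies $\varphi>\varphi'$.

Let $T$ be the set of those $t$ for which $0\in\mathrm{conv}\{\mu_i(t)a_i^T:i\in J\}$. It is closed and contains $0$. For $t\in T$, the minimality of $N$ shows that no proper subset of these $2k+1$ points has $0$ in its convex hull. So they span a simplex with $0$ in its interior, and $T$ is open in $[0,1]$.

It follows that $1\in T$, that is, $\sum_J\lambda_ir_ia_i^T=0$ for some $\lambda>0$. Thus $X$ is a weighted least squares estimate for the observations in $J$. The weights in Lemma 2.1(ii) are the same for both rows of $X$, so $X\in K$, a contradiction.

*Step 4: a segment through $X$.* Partition $J$ into classes according to the lines $\mathbb Rr_i$. Let there be $d$ classes, and let $C_1$ be a largest one, of size $l$. Then $dl\ge N$. In each class $C$ write $r_i=\sigma_iw_C$ with real $\sigma_i\neq0$.

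We look for $\nu\in\mathbb R^k$ such that $\langle\nu,a_i\rangle/\sigma_i$ has a constant value $c_C$ on each class $C\ne C_1$. The number of linear equations is

$$(N-l)-(d-1)\le N+1-2\sqrt N=(\sqrt N-1)^2 .$$

This is less than $k$. Indeed, for $k\le5$ we have $N\le2k<(\sqrt k+1)^2$, and for $k\ge6$ we have $N\le m\le k+5<(\sqrt k+1)^2$. So there is a solution $\nu\ne0$.

Consider the maps $X+s\,w_{C_1}\nu^T$. The residuals in $C_1$ stay on their line. Those in any other class $C$ become $\sigma_i(w_C+s\,c_Cw_{C_1})$, and so remain parallel to each other. For small $|s|$ the pattern of $(r_i)_{i\in J}$ is unchanged, and the same $\mu$ shows that these maps are balanced. This contradicts the extremality of $X$. □

REMARK 4.1 For $k=1$, part (ii) is the theorem of [2]. For $k=2$ it extends Lemma 3.1 of [1] to planar responses under any norm. When the $a_i$ are the edge vectors of a multifacility location problem, part (i) gives the convex hull theorem of Hansen, Perreur and Thisse [15].

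## 5 General losses

It remains to see which losses can occur. Two observations already force the sublevel sets to be homothetic.

**LEMMA 5.1** *Let $q\ge2$, and let $\rho,\rho'$ be losses. Suppose that for all $a,b\in\mathbb R^q$ the segment $[a,b]$ is dominating for the two functions $\rho(x-a)$ and $\rho'(x-b)$. Let $C$ and $C'$ be sublevel sets of $\rho$ and $\rho'$, at any levels above the minima. Then $C$ is a positive multiple of $-C'$.*

PROOF. Both sets are convex bodies with $0$ in the interior. Given $u\ne0$, choose $s,s'>0$ with $su\in\partial C$ and $-s'u\in\partial C'$. Put $a=-su$ and $b=s'u$.

No point of $[a,b]$ is strictly better than $0$ for both functions, so no point of $\mathbb R^q$ is. Hence a hyperplane through $0$ separates $a+C$ from $b+C'$. This means that $C$ at $su$ and $-C'$ at $s'u$ have a common outer normal.

Let $\gamma$ and $\gamma'$ be the gauges of $C$ and $-C'$. Wherever both are differentiable their gradients are parallel, and Euler's relation gives $\nabla\log\gamma=\nabla\log\gamma'$. The locally Lipschitz function $\log(\gamma/\gamma')$ is therefore constant on the connected set $\mathbb R^q\setminus\{0\}$. □

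Putting everything together, we obtain the main result.

**THEOREM 5.1** *Let $q\ge2$, let $\mathcal A$ be a model and let $\rho$ be a loss. If $\mathcal A$ has the hull property for $\rho$, then $\rho$ is a strictly increasing function of a norm $\gamma$, and one of the following holds.*

(A) *The norm $\gamma$ is Euclidean. In orthonormal coordinates for $\gamma$ and suitable coordinates for $x$, the model is of type I, II or III.*

(B) *$q=2$, and in suitable coordinates for $x$ the model is the ordinary one.*

*Conversely, let $\rho$ be a strictly increasing function of a norm $\gamma$. Then* (A) *implies the hull property for every $k$, and* (B) *implies it for $k\le5$.*

PROOF. Dominance is not affected by a strictly increasing transformation of the loss. So the converse follows from Theorems 3.1 and 4.1.

For the direct part, choose coordinates in which $E_1,\dots,E_k\in\mathcal A$. Use zero data on $E_2,\dots,E_k$, and several copies of $E_1$ whose data form a finite set $P\subset\mathbb R^q$. The hull property shows that $\mathrm{conv}\,P$ is dominating for the functions $\rho(x-a)$, $a\in P$. By Lemma 5.1 the sublevel sets of $\rho$ are symmetric and homothetic. Hence $\rho$ is a strictly increasing function of a norm $\gamma$. If $\gamma$ is Euclidean, Theorem 3.1 gives (A).

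For $q\ge3$ a classical argument shows that $\gamma$ is Euclidean. Let $H$ be a two-dimensional subspace and $x\notin H$. By compactness there is $y\in H$ with $\gamma(y-a)\le\gamma(x-a)$ for all $a\in H$. The projection of $H+\mathbb Rx$ onto $H$ that sends $x$ to $y$ then has norm one. By Kakutani's theorem [5], a three-dimensional normed space in which every plane is the range of such a projection is Euclidean. So $\gamma$ satisfies the parallelogram law.

Finally let $q=2$ and let $\gamma$ be non-Euclidean. Its linear isometries form a compact group which is not conjugate to a group containing all rotations, so this group is finite.

Let $A\in\mathcal A$ have an invertible entry $u_j$. Take the design $E_1,\dots,E_k,A$, with datum $e$ on $E_j$ and zero data elsewhere. On $K$ we have $x_j\in[0,e]$. A point whose other coordinates vanish can be dominated only by a point of the same kind. Hence $[0,e]$ is dominating for $\gamma(x_j-e)$ and $\gamma(u_jx_j)$. By translation and Lemma 5.1, $u_j$ is a multiple of an isometry.

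If $u$ is an arbitrary entry of a block in $\mathcal A$, this applies to $u+s$ for infinitely many real $s$. Two of these matrices are proportional, so $u$ is scalar. This is (B). □

## 6 Conclusions

For models that are linear in the predictors and whose $kq$ parameters are determined by $k$ suitable observations, the hull of the elemental fits is dominating only in the cases listed in Theorem 5.1. For instance, if $q\ge3$ is odd, there is no nonzero Hurwitz–Radon space, and only the ordinary model with a Euclidean loss remains. Under least squares, the listed models are also the only ones whose smallest closed convex dominating set is always a polytope.

One case is not settled here: the ordinary model with a non-Euclidean planar norm and $k\ge6$. Theorem 4.1(i) provides a compact convex dominating set for it, independent of the norm. The restriction in part (ii) enters only through the count in Step 4, which first fails for $k=6$ and twelve observations. I do not know whether the conclusion fails there as well.

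## References

[1] CARRIZOSA, E., AND FRENK, J.B.G., *Dominating sets for convex functions with some applications,* report dated October 8, 1996; Journal of Optimization Theory and Applications, Vol. 96, pp. 281–295, 1998. Numbering refers to the report.

[2] WENDELL, R.E., AND HURTER, A.P., *Location theory, dominance, and convexity,* Operations Research, Vol. 21, pp. 314–320, 1973.

[3] JACOBI, C.G.J., *De formatione et proprietatibus determinantium,* Journal für die reine und angewandte Mathematik, Vol. 22, pp. 285–318, 1841.

[4] BEN-TAL, A., AND TEBOULLE, M., *A geometric property of the least squares solution of linear equations,* Linear Algebra and its Applications, Vol. 139, pp. 165–170, 1990.

[5] KAKUTANI, S., *Some characterizations of Euclidean space,* Japanese Journal of Mathematics, Vol. 16, pp. 93–97, 1939.

[6] DURIER, R., AND MICHELOT, C., *Sets of efficient points in a normed space,* Journal of Mathematical Analysis and Applications, Vol. 117, pp. 506–528, 1986.

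[7] CHAMBERLAIN, G., AND LEAMER, E.E., *Matrix weighted averages and posterior bounds,* Journal of the Royal Statistical Society, Series B, Vol. 38, pp. 73–84, 1976.

[8] HANNEKE, S., MORAN, S., SHLIMOVICH, A., AND YEHUDAYOFF, A., *Data selection for ERMs,* arXiv:2504.14572, 2025.

[9] ZHANG, G., *Exact recovery thresholds for weighted data selection in vector-valued linear regression,* arXiv:2608.30254, 2026.

[10] PENDAVINGH, R.A., AND VAN ZWAM, S.H.M., *Skew partial fields, multilinear representations of matroids, and a matrix tree theorem,* Advances in Applied Mathematics, Vol. 50, pp. 201–227, 2013.

[11] NETZER, T., AND THOM, A., *Polynomials with and without determinantal representations,* Linear Algebra and its Applications, Vol. 437, pp. 1579–1595, 2012.

[12] DEREZIŃSKI, M., AND WARMUTH, M.K., *Unbiased estimates for linear regression via volume sampling,* Advances in Neural Information Processing Systems, Vol. 30, 2017.

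[13] HURWITZ, A., *Über die Komposition der quadratischen Formen,* Mathematische Annalen, Vol. 88, pp. 1–25, 1923.

[14] RADON, J., *Lineare Scharen orthogonaler Matrizen,* Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, Vol. 1, pp. 1–14, 1922.

[15] HANSEN, P., PERREUR, J., AND THISSE, J.F., *Location theory, dominance, and convexity: Some further results,* Operations Research, Vol. 28, pp. 1241–1250, 1980.
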